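# The Number of Experiments Needed for Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scovel and Steinwart formulated the certification of a physical system by means of a simulation model as a hypothesis test, and gave a sufficient safety margin in terms of McDiarmid diameters. We determine how many physical experiments this problem requires, in the worst case over models, when the discrepancy between system and model is Lipschitz in a known metric. Up to constants, the answer on every input space is Gromov's separation number if the experiments can be designed, and the reciprocal of an isoperimetric profile if they are random. The second result also covers experiments drawn from a regime other than the deployment regime.

To evaluate these quantities under McDiarmid's assumptions we prove a concentration inequality for $N$ sets in a product space, with the asymptotically optimal constant for every $N$. It yields sharp thresholds. For many independent inputs, validation diameter $\mathcal D$ and failure probability $e^{-L}$, the critical margin is $\sqrt{2L}\,\mathcal D$ for random experiments and $\sqrt{2L/3}\,\mathcal D$ for designed ones. Above it a bounded number of experiments suffices, and below it exponentially many in $L$ are necessary. For Gaussian inputs we obtain the exact exponent at every margin.

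## 1 Introduction

Experiments on a physical system are expensive, and a simulation model is supposed to make most of them unnecessary. Lucas, Owhadi and Ortiz [1] made this rigorous through McDiarmid's inequality [2]. Scovel and Steinwart [3] recast their criterion as a hypothesis test in which the customer tolerates a margin in the performance threshold. Both works give sufficient conditions. They do not say how many experiments are necessary, what can be done with a smaller margin, or what is gained by choosing the experiments instead of sampling them.

Later work on optimal uncertainty quantification [4, 5] computes the best bounds on a failure probability from given information. It poses the choice of the next experiment as an optimization problem, but does not count the experiments. For Lipschitz functions of $m\ge2$ variables, with no model, the optimal rates for failure probabilities [6] and quantiles [7] are known. They are of order $n^{-1/(m-1)}$ after $n$ evaluations, and so say little when $m$ is large. In this paper we take up the three questions above in the minimax sense.

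Our framework is the following. The input has a known law $P$ on a Polish space $\mathcal X$. Let $d$ be a lower semicontinuous metric on $\mathcal X$, which need not generate the topology, and let $\mathrm{Lip}$ denote the Borel functions that are $1$-Lipschitz for $d$. The *model* $M:\mathcal X\to\mathbb R$ is an arbitrary known Borel function. The performance $F$ of the *physical system* is unknown, except that
$$F-M\in\mathrm{Lip}.$$
The main example is a product space $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^m$ with
$$P=P_1\otimes\dots\otimes P_m,\qquad d(x,y)=\sum_{k=1}^m c_k\mathbf 1\{x_k\ne y_k\},\qquad \mathcal D^2:=\sum_{k=1}^m c_k^2 , \tag{1}$$
where $c_k>0$. Here the assumption says that changing the $k$-th input changes $F-M$ by at most $c_k$. Thus $\mathcal D$ bounds the McDiarmid diameter of $F-M$, called the *validation diameter* in [3].

The customer specifies thresholds $a'<a$ and probabilities $0<\epsilon<\epsilon'<1$, and we test
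$$\mathcal H:=\{F: P(F<a)\le\epsilon\}\qquad\text{against}\qquad \mathcal K:=\{F:P(F<a')>\epsilon'\}.$$
This is the problem with tolerances in both threshold and probability that was posed and left open in [3]. Example 7.2 shows why the tolerance in probability is needed for arbitrary models. Throughout we write
$$\Delta:=a-a',\qquad \tau:=\frac{\epsilon'-\epsilon}{4},\qquad \rho:=\frac{\epsilon'}{\tau},$$
and call $\Delta$ the *margin*. For instance, $\epsilon'=2\epsilon$ gives $\tau=\epsilon/4$ and $\rho=8$.

An *experiment* at $x$ reveals $F(x)$. Evaluations of the model are free, and tests may be randomized. Fix $0<\delta<1/2$.

* Let $n_{\rm des}$ be the least $n$ such that, for every model, some test has type I and type II errors at most $\delta$ using $n$ *designed* experiments. Each of these may be placed anywhere, in the light of the earlier outcomes.
* Let $n_Q$ be defined in the same way for *random* experiments. The data are then $(Y_i,F(Y_i))$, with $Y_1,\dots,Y_n$ i.i.d. from a known law $Q$.

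In Sections 2 and 3 we characterize both numbers on every input space. In Section 4 we prove the concentration inequality needed to evaluate them on product spaces, and in Section 5 we draw the conclusions for certification. With $L=\log\epsilon^{-1}$, the results are as follows.

| | Random experiments | Designed experiments |
|---|---|---|
| Number needed, any input space | reciprocal of the isoperimetric profile at radius $\Delta/2$ | separation number at distance $\Delta$ |
| Critical margin, many independent inputs | $\sqrt{2L}\,\mathcal D$ | $\sqrt{2L/3}\,\mathcal D$ |
| Number needed, many Gaussian inputs, $\Delta=\gamma\sqrt{2L}$ | $\epsilon^{-(1-\gamma/2)_+^2+o(1)}$ | $\epsilon^{-(1-\gamma/\sqrt2)_+^2+o(1)}$ |

Two matters remain open. We do not address the cost of computing a design from the model. Also, for designed experiments on product spaces below the critical margin, we determine the exponent only within a factor of two.

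## 2 Certification with Designed Experiments

The relevant geometric quantity is the inverse function of Gromov's separation distance [8, Ch. 3½].

**Definition 2.1.** Sets $A_1,\dots,A_N$ are *$\Delta$-separated* if $d(x,y)>\Delta$ whenever $x\in A_i$, $y\in A_j$ and $i\ne j$. For $0<t<1$, the *separation number* $S(t,\Delta)$ is the largest number of $\Delta$-separated Borel sets each of probability greater than $t$.

Clearly $1\le S(t,\Delta)<1/t$. Unlike an ordinary packing number, $S$ can stay bounded as the dimension grows.

**Theorem 2.2 (Designed Experiments).** *We have*
$$(1-2\delta)\,S(\epsilon',\Delta)\ \le\ n_{\rm des}\ \le\ \big\lceil 2\rho^3\,S(\tau,\Delta)\log\delta^{-1}\big\rceil .$$
*The upper bound is achieved by drawing the experiments independently from one law, determined in advance from the model, and counting those with $F<a$. The lower bound already holds for a model $M\in\mathrm{Lip}$.*

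The lower bound allows sequential designs and exact measurements, while the upper bound uses a fixed design and pass/fail outcomes. In the worst case over models, the richer procedures therefore gain at most the constants and the change from $\tau$ to $\epsilon'$. The variability of the model does not enter at all.

**Remark 2.3 (Connection with query complexity).** The lower bound is a block sensitivity argument [9]. The configurations that arise in the upper bound, several functions each of which fails where all the others pass, resemble the stars of Hanneke and Yang [10] in active learning. Here the model cancels when two admissible systems are subtracted, so such a configuration always produces separated sets.

## 3 Extrapolative Certification with Random Experiments

Now suppose the experiments are sampled from a law $Q$. The case $Q=P$ is ordinary certification. The case $Q\ne P$ is a form of the extrapolation problem of [3]. We assume no relation between the two laws, which may be mutually singular.

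**Definition 3.1.** For $0<t<1$ and $r>0$, the *isoperimetric profile* is
$$I_Q(t,r):=\inf\big\{Q\big(d(\cdot,B)\le r\big):\ B\text{ compact},\ P(B)>t\big\}.$$

**Theorem 3.2 (Random Experiments).** *With the convention $1/0=\infty$, we have*
$$\frac{1-2\delta}{I_Q(\epsilon',\Delta/2)}\ \le\ n_Q\ \le\ \Big\lceil\frac{2\rho^2\log\delta^{-1}}{I_Q(\tau,\Delta/2)}\Big\rceil .$$
*The lower bound already holds for models $M\in\mathrm{Lip}$.*

The test matches each experiment to a nearby deployment input, giving priority to inputs where the model predicts poor performance. It raises an alarm when the observed discrepancy proves that the system fails at the matched input. The matching is stable in the sense of Gale and Shapley [11], and this is what gives the test its power.

## 4 Concentration for Many Sets

We now specialize to the product spaces (1). McDiarmid's inequality, or Marton's coupling argument [12], shows that two sets of probability at least $e^{-L}$ lie within distance $2\mathcal D\sqrt{L/2}$ of each other. To apply Theorem 2.2 we need the corresponding statement for the closest pair among $N$ sets. The known inequalities for several sets [13, 14] are expressed through eigenvalues of a Laplacian and do not provide the constant.

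We consider sequences of product spaces and numbers $L$ such that
$$L\to\infty,\qquad \frac{\sqrt L\,\max_k c_k}{\mathcal D}\to0 . \tag{2}$$
For equal $c_k$ this means $1\ll L\ll m$. All limits are taken along such a sequence, whose marginals $P_k$ are arbitrary. For $N\ge2$ define
$$\kappa_N:=2\sqrt{\frac{N+1}{3(N-1)}},$$
which decreases from $\kappa_2=2$ to $2/\sqrt3$.

**Theorem 4.1 (Concentration for Many Sets).** *Assume (2). Let $A_1,\dots,A_N$ be Borel sets with $P(A_i)\ge e^{-L}$, and put*
$$\mathrm{sep}:=\frac{\min_{i\neq j}d(A_i,A_j)}{\mathcal D\sqrt{L/2}} .$$

1. *If $N\ge2$ is fixed, then $\limsup\mathrm{sep}\le\kappa_N$.*
2. *If $N\to\infty$ and $L^{-1}\log N\to\sigma\in[0,1]$, then $\limsup\mathrm{sep}\le\frac2{\sqrt3}(1-\sqrt\sigma)$.*
3. *Conversely, suppose the $P_k$ are non-atomic and fix $\gamma>0$. Then eventually there are $N$ sets of probability greater than $e^{-L}$ that are $\gamma\mathcal D\sqrt{L/2}$-separated, in each of the following cases:*
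   * *$N$ is fixed and $\gamma<\kappa_N$;*
   * *$N=\lceil e^{\sigma L}\rceil$ with $0<\sigma<1$, and $\gamma<\max\big\{\frac2{\sqrt3}(1-\sqrt{2\sigma}),\,1-\sqrt\sigma\big\}$.*

In particular, $\kappa_N$ is optimal for every $N$.

**Remark 4.2 (Connection with Marton's coupling).** The constant comes from the classical bound on Gini's mean difference. For real $t_1\le\dots\le t_N$, the Cauchy–Schwarz inequality gives
$$\frac{1}{N(N-1)}\sum_{i\ne j}|t_i-t_j|=\frac{2}{N(N-1)}\sum_i(2i-N-1)\,t_i\le\kappa_N\Big(\frac1N\sum_it_i^2\Big)^{1/2}. \tag{3}$$

For inputs with values in $\{0,1\}$ this proves $\mathrm{sep}\le\kappa_N$ without any asymptotics. Generate $X^i\sim P(\cdot\mid A_i)$ coordinate by coordinate from common uniform variables. Let $p^i_k$ be the conditional probability that $X^i_k=1$, and let $p_k:=P_k\{1\}$. Then $X^i_k\ne X^j_k$ with conditional probability $|p^i_k-p^j_k|$. Pinsker's inequality and the chain rule for relative entropy give $\sum_k\mathbb E(p^i_k-p_k)^2\le L/2$. Now apply (3) to $t_i=p^i_k-p_k$, multiply by $c_k$, and sum using Cauchy–Schwarz.

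For larger alphabets this argument fails, because several laws cannot in general be coupled so that every pair is coupled optimally [15]. Our substitute is Lemma 6.2. It shows that, with overwhelming probability, any given Lipschitz function behaves as though the coupling were optimal.

The same proof evaluates the isoperimetric profile. Asymptotics of this kind for a single set are familiar, see for example [16]. We include the version we need.

**Proposition 4.3.** *Assume (2) and fix $\alpha>0$. Then*
$$I_P\big(e^{-L},\alpha\mathcal D\sqrt{L/2}\big)\ge e^{-(1-\alpha)_+^2L+o(L)},$$
*with equality if the $P_k$ are non-atomic. If $\alpha>1$, the left side tends to one.*

## 5 Certification with Known Validation Diameters

We can now count the experiments under McDiarmid's assumptions. In this section $\delta$, the ratio $\epsilon'/\epsilon$ and a number $\gamma>0$ are fixed, and $L=\log\epsilon^{-1}$.

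**Corollary 5.1 (Certification with Independent Inputs).** *Assume (1) and (2), let the $P_k$ be non-atomic, and let $\Delta=\gamma\mathcal D\sqrt{L/2}$.*

1. *We have $n_P=\epsilon^{-(1-\gamma/2)_+^2+o(1)}$, and $n_P$ is bounded if $\gamma>2$.*
2. *If $\gamma>2/\sqrt3$, put $N_\gamma:=(3\gamma^2+4)/(3\gamma^2-4)$. Then eventually*
$$\tfrac12(1-2\delta)N_\gamma\le n_{\rm des}\le\big\lceil2\rho^3N_\gamma\log\delta^{-1}\big\rceil .$$
3. *If $\gamma<2/\sqrt3$, put $\sigma_\gamma:=(1-\sqrt3\gamma/2)^2$. Then*
$$\epsilon^{-\max\{\sigma_\gamma/2,\ (1-\gamma)_+^2\}+o(1)}\le n_{\rm des}\le\epsilon^{-\sigma_\gamma+o(1)} .$$

*The upper bounds hold for arbitrary marginals.*

**Remark 5.2 (Connection with Scovel and Steinwart [3]).** Their certification test uses random experiments and requires a margin exceeding $(\mathcal D_M+\mathcal D)\sqrt{L/2}$, where $\mathcal D_M$ is the McDiarmid diameter of the model. In our units this is $\gamma>1+\mathcal D_M/\mathcal D$. Their test uses less information than ours. It needs only samples from $P$, only the total diameters, and no tolerance in probability.

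Our lower bounds use models with $\mathcal D_M\le\mathcal D$. Hence their margin is asymptotically optimal for a bounded number of random experiments when both diameters are bounded by the same $\mathcal D$, even with the extra information. In the case of most interest, $\mathcal D_M\gg\mathcal D$, their factor $1+\mathcal D_M/\mathcal D$ can be replaced by $2$, and with designed experiments by $2/\sqrt3$.

**Remark 5.3 (Connection with QMU).** The Quantification of Margins and Uncertainties framework measures confidence by the ratio of a margin to an uncertainty, here $\Delta/\mathcal D$. Corollary 5.1 says what this ratio can buy. To leading order in the exponent, the smallest failure probability that can be tested with a bounded number of experiments is
$$\exp\Big(-\frac{\Delta^2}{2\mathcal D^2}\Big)\ \text{ if they are random},\qquad \exp\Big(-\frac{3\Delta^2}{2\mathcal D^2}\Big)\ \text{ if they are designed}.$$
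Designing the experiments cubes the certifiable failure probability, and no sequential strategy does better for all models.

Theorems 2.2 and 3.2 also apply to the standard setting of structural reliability, where they give the exponent at every margin.

**Corollary 5.4 (Certification with Gaussian Inputs).** *Let $P$ be the standard Gaussian law on $\mathbb R^m$, let $d$ be the Euclidean metric, and let $\Delta=\gamma\sqrt{2L}$. If $L\to\infty$ and $m/L\to\infty$, then*
$$n_P=\epsilon^{-(1-\gamma/2)_+^2+o(1)},\qquad n_{\rm des}=\epsilon^{-(1-\gamma/\sqrt2)_+^2+o(1)} .$$

## 6 Proofs

Since $d$ is lower semicontinuous, the distance between two nonempty compact sets is attained. For such a set $A$, the function $d(\cdot,A)$ is lower semicontinuous and so belongs to $\mathrm{Lip}$. We use these facts and the inner regularity of $P$ without comment.

Both of our tests count alarms.

**Lemma 6.1.** *Let $\mu>0$. Suppose the experiments independently raise alarms, with a common probability that is at most $\mu\epsilon$ under $\mathcal H$ and at least $\mu(\epsilon+2\tau)$ under $\mathcal K$. If $n\ge2\rho^2\log\delta^{-1}/(\mu\epsilon')$, then a threshold on the number of alarms gives a test with both errors at most $\delta$.*

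*Proof.* Put $q_0:=\mu\epsilon$ and $q_1:=\mu(\epsilon+2\tau)$. The set $\mathcal K$ contains $M$ minus a large constant, so $q_1\le1$. The likelihood ratio test of $q_0$ against $q_1$ thresholds the count, so its errors are largest at these two values. There they sum to at most
$$\Big(\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}\Big)^n\le e^{-n(\sqrt{q_1}-\sqrt{q_0})^2/2}.$$
Finally, $(\sqrt{q_1}-\sqrt{q_0})^2\ge(q_1-q_0)^2/(4q_1)\ge\mu\epsilon'/\rho^2$. ∎

### Proof of Theorem 2.2

*Upper bound.* Fix $M$, and put $S:=S(\tau,\Delta)$ and $K:=\lfloor\rho S\rfloor$. Let $W$ be the set of $w\in L^2(P)$ with $0\le w\le1$ and $\int w\,dP\le K\epsilon'$. We claim that some $w\in W$ satisfies
$$\int_{\{F<a\}}w\,dP\ \ge\ \epsilon'-2\tau=\epsilon+2\tau\qquad\text{for all }F\in\mathcal K. \tag{4}$$
Given this, put $\mu:=1/\int w\,dP\ge1/(\rho S\epsilon')$. Draw the experiments from the law $\mu wP$, and raise an alarm when $F<a$. Since $w\le1$, Lemma 6.1 applies and gives the upper bound.

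The set $W$ is convex and weakly compact, and the left side of (4) is linear and weakly continuous in $w$. By the minimax theorem [17], it suffices to find, for each finitely supported prior on $\mathcal K$, a $w\in W$ that satisfies (4) on average.

Let $F_0,\dots,F_K$ be independent draws from the prior, and define
$$b_j:=\frac{\epsilon'\,\mathbf 1\{F_j<a'\}}{P(F_j<a')},\qquad w_j:=\max_{l\ne j}b_l,\qquad A_j:=\{F_j<a'\}\cap\bigcap_{l\ne j}\{F_l\ge a\}.$$
Then $0\le b_j\le1$, $\int b_j\,dP=\epsilon'$ and $w_j\in W$.

For $i\ne j$, the function $F_j-F_i$ is $2$-Lipschitz because the model cancels. It exceeds $\Delta$ on $A_i$ and is less than $-\Delta$ on $A_j$. Hence the $A_j$ are $\Delta$-separated, and at most $S$ of them have probability greater than $\tau$. Since $K+1>\rho S$, it follows that
$$\sum_{j=0}^K\int_{A_j}b_j\,dP\le S\epsilon'+(K+1)\tau\le2(K+1)\tau. \tag{5}$$

Next, at every point $x$,
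$$\sum_j\mathbf 1\{F_j<a\}\,w_j\ \ge\ \sum_jb_j\mathbf 1_{A_j^c}. \tag{6}$$
To see this let $J:=\{j:F_j(x)<a\}$, so that $b_j(x)=0$ for $j\notin J$. If $|J|\le1$, the right side vanishes. Otherwise take a permutation $\pi$ of $J$ without fixed points, and use $w_j\ge b_{\pi(j)}$.

Integrating (6) and using (5), we obtain
$$\sum_{j=0}^K\int_{\{F_j<a\}}w_j\,dP\ge(K+1)(\epsilon'-2\tau).$$
The terms have equal expectations, and $w_0$ is independent of $F_0$. Therefore $w:=\mathbb Ew_0\in W$ satisfies (4) on average over the prior.

*Lower bound.* Let $N:=S(\epsilon',\Delta)$. Choose compact sets $A_1,\dots,A_N$ with $P(A_i)>\epsilon'$ and pairwise distances at least some $\Delta_1>\Delta$. Put $u_i:=d(\cdot,A_i)$ and $u:=\min_iu_i$, and define
$$M:=a+u,\qquad F_0:=M-u,\qquad F_i:=M+\min(-u,\ u_i-\Delta_1).$$
All these systems are admissible. We have $F_0\equiv a$, so $F_0\in\mathcal H$. For $i\ge1$ we have $F_i=a-\Delta_1<a'$ on $A_i$, so $F_i\in\mathcal K$.

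The function $F_i$ differs from $F_0$ only on $U_i:=\{u+u_i<\Delta_1\}$. Since $u_j+u_i\ge\Delta_1$ for $j\ne i$, on $U_i$ the minimum defining $u$ is attained only at $i$. Hence the $U_i$ are disjoint.

Run a test with $n$ experiments on $F_0$. Some $U_i$ is visited with probability at most $n/N$. Unless it is visited, the run on $F_i$ with the same internal randomness is identical. The test therefore accepts $F_i$ with probability at least $1-\delta-n/N$, and this must be at most $\delta$. ∎

### Proof of Theorem 3.2

*Lower bound.* Let $B$ be compact with $P(B)>\epsilon'$, let $r>\Delta/2$, and put $u:=(r-d(\cdot,B))_+$ and $M:=a-u$. Then $M+u\in\mathcal H$ and $M-u\in\mathcal K$. These systems agree wherever $d(\cdot,B)\ge r$, so $1-2\delta\le n_Q\,Q(d(\cdot,B)<r)$ whenever $n_Q$ is finite. Let $r\downarrow\Delta/2$ and take the infimum over $B$.

*Upper bound.* Fix $M$, and put $r:=\Delta/2$ and $\mu:=I_Q(\tau,r)/\epsilon'$. We may assume $\mu>0$.

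We first construct the matching. Let $\mathcal C$ be the set of measures $\Gamma$ on the closed set $\{(x,y):d(x,y)\le r\}$ whose marginals satisfy $\Gamma_1\le\mu P$ and $\Gamma_2\le Q$. This set is tight and weakly closed, hence compact. Put $\psi(t):=1/(1+e^t)$. The functional
$$\Gamma\mapsto\int\psi(M(x))\,d\Gamma$$
is continuous on $\mathcal C$, since $\psi\circ M$ can be approximated in $L^1(P)$ by bounded continuous functions. Let $\Gamma$ be a maximizer, and let $g:=d\Gamma_1/dP\le\mu$.

Adjoin a point $\dagger$ with $M(\dagger):=\infty$, and put $\psi(\infty):=0$. Complete $\Gamma$ to a probability measure and disintegrate it:
$$\bar\Gamma:=\Gamma+\delta_\dagger\otimes(Q-\Gamma_2)=\Gamma_y(dx)\,Q(dy).$$
Consider the set of blocking pairs
$$R:=\big\{(x,y):\ d(x,y)\le r,\ \ g(x)<\mu,\ \ \Gamma_y\big(M>M(x)\big)>0\big\}.$$
It is the union, over rational $t$ and rational $\eta>0$, of the Borel sets
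$$R_{t,\eta}:=\{d(x,y)\le r,\ \ g(x)\le\mu-\eta,\ \ M(x)\le t,\ \ \Gamma_y(M>t)\ge\eta\}.$$

Suppose a coupling $\pi$ of $P$ and $Q$ charges some $R_{t,\eta}$. Put $\nu:=\eta\,\pi|_{R_{t,\eta}}$ and $\nu':=\Gamma_y(dx\mid M>t)\,\nu_2(dy)$. Then $\nu'\le\bar\Gamma$, and the restriction of $\bar\Gamma-\nu'+\nu$ to $\mathcal X\times\mathcal X$ lies in $\mathcal C$. We have moved mass from $\{M>t\}$ to $\{M\le t\}$, so the functional has strictly increased, a contradiction. Thus no coupling charges $R$, and by Lemma 7.1
$$R\subset(Z_1\times\mathcal X)\cup(\mathcal X\times Z_2)\qquad\text{with }P(Z_1)=Q(Z_2)=0.$$

Now write $G:=F-M$. After an experiment at $Y$, draw $X\sim\Gamma_Y$ and raise an alarm if
$$M(X)+G(Y)+r<a .$$
An alarm implies $X\ne\dagger$ and $F(X)<a$, so under $\mathcal H$ its probability is at most $\mu\epsilon$.

Under $\mathcal K$ let $B:=\{F<a'\}$. For $x\in B$ and $d(x,y)\le r$ we have
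$$M(x)+G(y)+r\le F(x)+2r<a. \tag{7}$$
There are two cases.

* Suppose $P(B\cap\{g<\mu\})\le\tau$. Then $X\in B$ with probability at least $\mu(\epsilon'-\tau)$, and by (7) this event raises an alarm.
* Otherwise choose a compact $B'\subset(B\cap\{g<\mu\})\setminus Z_1$ with $P(B')>\tau$. Let $y\notin Z_2$ be within distance $r$ of some $x\in B'$. Then $(x,y)\notin R$, so $M(X)\le M(x)$ almost surely given $Y=y$, and (7) again gives an alarm. Such $y$ have $Q$-measure at least $I_Q(\tau,r)=\mu\epsilon'$.

In both cases Lemma 6.1 completes the proof. ∎

### Proof of Theorem 4.1

In parts 1 and 2, replacing $L$ by $L+1$ changes none of the limits, so we may assume that the $A_i$ are compact. We then scale the metric so that
$$\sum_kc_k^2=2L .$$
Thus $\mathcal D\sqrt{L/2}=L$, and (2) says that $\max_kc_k\to0$.

Fix $\lambda\ge1$ and $0<\eta\le1$, and put $\beta_k:=2\lambda c_k$. Eventually all $\beta_k\le1/4$, and
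$$\sum_k\beta_k^2=8\lambda^2L,\qquad\sum_k\beta_k^3=o(L).$$
The error terms below depend on the fixed parameters, but not on the sets, functions or drifts involved.

We construct all random points on one probability space, with law $\mathbb P$. It carries independent variables $Y_k\sim P_k$, $\xi_k\sim\mathrm{Bernoulli}(\beta_k)$ and $V_k\sim\mathrm{Uniform}[0,1]$. Let $\mathcal F_k$ be generated by those of index at most $k$.

A *drift* $v$ is a sequence of random functions $v_k$ on $\mathcal X^k$ such that $v_k$ is determined by $\mathcal F_{k-1}$, is jointly measurable, and satisfies $|v_k|\le\beta_k$ and $\int v_k\,dP_k=0$. It defines a random point $X^v$ as follows. If $\xi_k=0$, then $X^v_k:=Y_k$. If $\xi_k=1$, then $X^v_k$ is generated from $V_k$ with law $(1+v_k/\beta_k)P_k$. Thus $X_k^v$ has conditional law $(1+v_k)P_k$ given $\mathcal F_{k-1}$.

Write $\|\cdot\|_p$ for the norm of $L^p(P_k)$, and define the random distance
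$$D(v,v'):=\frac12\sum_kc_k\|v_k-v'_k\|_1 .$$
The distance $d(X^v,X^{v'})$ may be much larger than $D(v,v')$. The next lemma says that a fixed Lipschitz function does not detect the excess.

**Lemma 6.2.** *Eventually, for all drifts $v,v'$ and all $f\in\mathrm{Lip}$,*
$$\mathbb P\big(f(X^{v'})-f(X^v)>D(v,v')+\eta L\big)\le e^{-4L}.$$

*Proof.* Write $X:=X^v$ and $X':=X^{v'}$, and put $t:=3(32\lambda^2+9)/\eta$. We enlarge the space, and the filtration, by independent auxiliary randomness at each step.

First we construct a point $Z$ that is optimally coupled with $X$ but has the conditional laws of $X'$. This is a tangent sequence in the language of decoupling [18]. If $\xi_k=0$, put $Z_k:=Y_k$. If $\xi_k=1$, draw $Z_k$ so that, given $\mathcal F_{k-1}$, the pair $(X_k,Z_k)$ is a maximal coupling of $(1+v_k/\beta_k)P_k$ and $(1+v'_k/\beta_k)P_k$. Then
$$\pi_k:=\mathbb P(X_k\ne Z_k\mid\mathcal F_{k-1})=\tfrac12\|v_k-v_k'\|_1\le\beta_k .$$
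Once $tc_k\le1$, we have
$$\mathbb E\big[e^{tc_k(\mathbf 1\{X_k\ne Z_k\}-\pi_k)}\mid\mathcal F_{k-1}\big]\le e^{t^2c_k^2\beta_k}.$$
Multiplying these bounds and applying Markov's inequality gives
$$\mathbb P\big(d(X,Z)>D(v,v')+\eta L/3\big)\le e^{-t\eta L/3+o(L)}. \tag{8}$$

It remains to compare $f(Z)$ with $f(X')$. To do so we mark a sparse set of coordinates. Put $T_k:=1$ if $\xi_k=1$. If $\xi_k=0$, put $T_k:=1$ with probability $(\beta_k-v_k'(Y_k))/(1-\beta_k)\in[0,1]$, and $T_k:=0$ otherwise. The points $X'$ and $Z$ agree at all unmarked coordinates.

Let $W$ denote either $X'$ or $Z$. Given $\mathcal F_{k-1}$, the pair $(T_k,W_k)$ has law
$$2\beta_kP_k\ \text{ on }\{T_k=1\},\qquad(1-2\beta_k+v_k')P_k\ \text{ on }\{T_k=0\}.$$
Let $\mathbb P_0$ be the law under which the variables $T_k\sim\mathrm{Bernoulli}(2\beta_k)$ and $W_k\sim P_k$ are all independent. The conditional density of $(T_k,W_k)$ with respect to the $k$-th factor of $\mathbb P_0$ is within $2\beta_k$ of one. By averaging, this remains true when we condition only on $(T_l,W_l)_{l<k}$. Hence the density $\ell$ of $(T,W)$ with respect to $\mathbb P_0$ satisfies
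$$\mathbb E_0\ell^2\le\prod_k(1+4\beta_k^2)\le e^{32\lambda^2L}.$$

Let $f_T$ be obtained from $f$ by integrating out the marked coordinates. Apply the exponential moment form of McDiarmid's inequality [2] to those coordinates, conditionally on $T$ and on the others. This gives
$$\mathbb E_0e^{\pm t(f-f_T)(W)}\le\mathbb E_0\,e^{t^2\sum_kT_kc_k^2/8}=\prod_k\big(1+2\beta_k(e^{t^2c_k^2/8}-1)\big)=e^{o(L)}.$$
By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P\big(|f(W)-f_T(W)|>\eta L/3\big)\le\big(2e^{32\lambda^2L-t\eta L/3+o(L)}\big)^{1/2}=e^{-9L/2+o(L)}. \tag{9}$$
Since $f_T(X')=f_T(Z)$, we have
$$f(X')-f(X)\le|f(X')-f_T(X')|+|f(Z)-f_T(Z)|+d(X,Z).$$
The assertion follows from (8) and (9). ∎

The second lemma steers a point towards a given set. It uses a discrete form of Föllmer's drift (see [19]), of which a fraction $\theta$ is left to chance.

**Lemma 6.3.** *Fix $\theta\in[0,1]$. For every compact $A$ with $P(A)\ge e^{-L}$ there is a drift $v$ such that the event*
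$$\mathcal G:=\Big\{d(X^v,A)\le\frac{2L}\lambda,\quad\sum_k\|v_k\|_2^2\le2(1-\theta)^2(1+\eta)L\Big\}$$
*satisfies $\mathbb P(\mathcal G)\ge(1-o(1))\,e^{-(\theta^2+2\eta)L}$. If $\theta=0$, then $\mathbb P(\mathcal G)=1-o(1)$.*

*Proof.* Put $u:=d(\cdot,A)$ and $\zeta_k(x_1,\dots,x_k):=\int e^{-\lambda u}\,dP_{k+1}\cdots dP_m$, so that $\zeta_0\ge e^{-L}$. Define $v$ and $X=X^v$ recursively by
$$h_k(y):=\frac{\zeta_k(X_1,\dots,X_{k-1},y)}{\zeta_{k-1}(X_1,\dots,X_{k-1})}-1,\qquad v_k:=(1-\theta)h_k .$$
We have $\int h_k\,dP_k=0$ and $|h_k|\le e^{\lambda c_k}-1\le\beta_k$, so $v$ is a drift. By telescoping,
$$\sum_k\log(1+h_k(X_k))=-\lambda u(X)-\log\zeta_0\le L-\lambda u(X). \tag{10}$$

Put $g_k:=\theta(1-\xi_k)h_k(Y_k)/(1-\beta_k)$ and $\Lambda:=\prod_k(1+g_k)$. The $g_k$ are conditionally centred and $|g_k|\le2\beta_k$, so $\mathbb P':=\Lambda\mathbb P$ is a probability measure. Under $\mathbb P'$, the conditional density of $X_k$ with respect to $P_k$ is
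$$(1-\beta_k+\theta h_k)+(\beta_k+v_k)=1+h_k .$$

Since $(1+s)\log(1+s)=s+s^2/2+O(|s|^3)$, the conditional means of $\log(1+h_k(X_k))$ and $\log(1+g_k)$ under $\mathbb P'$ are, respectively,
$$\tfrac12\|h_k\|_2^2+O(\beta_k^3)\qquad\text{and}\qquad\tfrac12\theta^2\|h_k\|_2^2+O(\beta_k^3).$$
Both variables are $O(\beta_k)$, so the two associated martingales have variance $O(L)$. Put $H:=\frac12\sum_k\|h_k\|_2^2$. By Chebyshev's inequality and (10), with $\mathbb P'$-probability $1-o(1)$ we have
$$H+\lambda u(X)\le(1+\eta)L,\qquad\log\Lambda\le\theta^2H+\eta L\le(\theta^2+2\eta)L .$$
The first inequality implies $\mathcal G$. The second converts the bound under $\mathbb P'$ into the stated bound under $\mathbb P$. If $\theta=0$, then $\mathbb P'=\mathbb P$. ∎

*Parts 1 and 2.* We may assume that the $A_i$ are disjoint, so that $N\le e^L$. The case $\sigma=0$ of part 2 follows by applying part 1 to subfamilies, so assume $\sigma>0$ there.

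For part 1 put $K:=N$ and $\theta:=0$. For part 2 fix any $K\ge2$, any $0\le\theta<\sqrt\sigma$, and $\eta$ so small that $\theta^2+2\eta<\sigma$. Let $v^i$ and $\mathcal G_i$ be given by Lemma 6.3 for $A_i$, and put $X^i:=X^{v^i}$ and $u_i:=d(\cdot,A_i)$. In both cases $\liminf\sum_i\mathbb P(\mathcal G_i)\ge K$.

By Lemma 6.2, outside an event $\mathcal B$ of probability at most $N^2e^{-4L}$ we have
$$u_i(X^j)\le u_i(X^i)+D(v^i,v^j)+\eta L\qquad\text{for all }i,j .$$
Since $N\,\mathbb P(\mathcal B)\le e^{-L}$, eventually $\sum_i\mathbb P(\mathcal G_i\setminus\mathcal B)>K-1$. Hence some outcome outside $\mathcal B$ belongs to $K$ of the $\mathcal G_i$, say the first $K$. At this outcome, for $i,j\le K$,
$$d(A_i,A_j)\le u_i(X^j)+u_j(X^j)\le D(v^i,v^j)+\frac{4L}{\lambda}+\eta L .$$

Now apply (3) pointwise on $\mathcal X^k$ to $v^1_k,\dots,v^K_k$, and then use the Jensen and Cauchy–Schwarz inequalities:
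$$\frac1{K(K-1)}\sum_{i\ne j}D(v^i,v^j)\le\frac{\kappa_K}2\sum_kc_k\Big(\frac1K\sum_i\|v^i_k\|_2^2\Big)^{1/2}\le\kappa_K(1-\theta)\sqrt{1+\eta}\;L .$$
Therefore
$$\limsup\mathrm{sep}\le\kappa_K(1-\theta)\sqrt{1+\eta}+4/\lambda+\eta .$$
Let $\eta\to0$ and $\lambda\to\infty$. In part 2, also let $\theta\uparrow\sqrt\sigma$ and $K\to\infty$.

*Part 3.* Since $P_k$ is non-atomic, there are Borel functions $U_{k1},U_{k2},\dots$ of $x_k$ that are independent and uniform on $[0,1]$. For an antisymmetric $\phi:[0,1]^2\to[-1,1]$ define
$$f_{ij}:=\frac12\sum_kc_k\,\phi(U_{ki},U_{kj}),\qquad A_i:=\{f_{ij}>\gamma L/2\ \text{ for all }j\le N,\ j\ne i\}.$$
Since $f_{ij}=-f_{ji}\in\mathrm{Lip}$, the $A_i$ are $\gamma L$-separated. They have equal probabilities, so it suffices to show that $P(A_1)>e^{-L}$.

We change measure. Suppose the $r_k(x_k)$ are centred, are bounded by one, and have a common fixed variance $s^2>0$. For fixed $0<t<1$ put
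$$P':=\prod_k(1+tc_kr_k/s)\,P .$$
Under $P'$, the logarithm of this density has mean $t^2L+o(L)$ and variance $O(L)$. So it is enough to show that $P'(A_1)\to1$.

For fixed $N$ take $\phi(u,u'):=\operatorname{sgn}(u-u')$ and $r_k:=\frac1{N-1}\sum_{j=2}^N\phi(U_{k1},U_{kj})$. Then $r_k$ is uniform on $N$ equally spaced points from $-1$ to $1$, so $s=\kappa_N/2$. By symmetry $\int r_k\,\phi(U_{k1},U_{kj})\,dP_k=s^2$. Hence under $P'$ each $f_{1j}$ has mean $tsL$ and variance $O(L)$. It follows that $P'(A_1)\to1$ whenever $\gamma<t\kappa_N$.

For $N=\lceil e^{\sigma L}\rceil$ take $r_k:=\int_0^1\phi(U_{k1},u)\,du$, and put $b^2:=\iint\phi^2-s^2$. Split
$$f_{1j}=\frac12\sum_kc_kr_k+\tilde f_j .$$
Under $P'$ the first term is $tsL+o(L)$ in probability. The term $\tilde f_j$ is a sum of independent centred variables bounded by $\max_kc_k$, and it has variance $(b^2/2+o(1))L$. Bernstein's inequality gives
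$$P'(\tilde f_j<-yL)\le e^{-y^2L/b^2+o(L)}\qquad\text{for fixed }y>0 .$$
By a union bound over $j$, we get $P'(A_1)\to1$ whenever $\gamma<2(ts-b\sqrt\sigma)$. The choice $\phi=\operatorname{sgn}(u-u')$ has $s^2=1/3$ and $b^2=2/3$. The choice $\phi=\mathbf 1\{u>\frac12\}-\mathbf 1\{u'>\frac12\}$ has $s=b=1/2$. In all cases we finish by taking $t$ close to one. ∎

### Proof of Proposition 4.3

Keep the scaling and notation of the previous proof, and let $A$ be compact with $P(A)>e^{-L}$. Choose $\theta\in[0,1]$ with $1-\theta<\alpha$, taking $\theta=0$ if $\alpha>1$. Let $v$ and $\mathcal G$ be given by Lemma 6.3.

The point $X^0$ with zero drift has law $P$. By Lemma 6.2 and Cauchy–Schwarz, on $\mathcal G$ and outside an event of probability at most $e^{-4L}$,
$$d(X^0,A)\le\big(2/\lambda+(1-\theta)\sqrt{1+\eta}+\eta\big)L .$$
For large $\lambda$ and small $\eta$ this is at most $\alpha L$. Hence $P(d(\cdot,A)\le\alpha L)\ge\mathbb P(\mathcal G)-e^{-4L}$, which tends to one if $\alpha>1$. For $\alpha\le1$, let $\eta\to0$ and $\theta\downarrow1-\alpha$.

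For the reverse inequality we may assume $\alpha<1$. Let $\alpha<t<1$. By the construction above with $N=2$, the set $\{f_{12}>tL\}$ eventually contains a compact set of probability greater than $e^{-L}$. The $\alpha L$-neighbourhood of that set lies in $\{f_{12}>(t-\alpha)L\}$, which has probability at most $e^{-(t-\alpha)^2L}$ by McDiarmid's inequality. Let $t\uparrow1$. ∎

### Proof of Corollary 5.1

The number $\rho$ is fixed, and both $\log\tau^{-1}$ and $\log\epsilon'^{-1}$ equal $L+O(1)$. The results of Section 4 therefore apply with either in place of $L$, at the cost of an arbitrarily small change in $\gamma$. The first assertion now follows from Theorem 3.2 and Proposition 4.3.

For the second, note that for $N\ge2$ we have $\kappa_N<\gamma$ if $N>N_\gamma$, and $\kappa_N>\gamma$ if $N<N_\gamma$. By parts 1 and 3 of Theorem 4.1, eventually
$$S(\tau,\Delta)\le N_\gamma,\qquad S(\epsilon',\Delta)\ge\lceil N_\gamma\rceil-1\ge N_\gamma/2 .$$

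For the third, part 2 of Theorem 4.1 shows that every positive limit point $\sigma$ of $L^{-1}\log S(\tau,\Delta)$ satisfies $\gamma\le\frac2{\sqrt3}(1-\sqrt\sigma)$, that is, $\sigma\le\sigma_\gamma$. Part 3 shows that eventually $S(\epsilon',\Delta)\ge e^{\sigma L}$ for every $0<\sigma<\max\{\sigma_\gamma/2,(1-\gamma)_+^2\}$.

Theorem 2.2 converts these bounds into the second and third assertions. ∎

### Proof of Corollary 5.4

Let $\Phi$ be the standard normal distribution function and $z:=\sqrt{2L}$. The Gaussian isoperimetric inequality [20] states that $I_P(t,r)=\Phi(\Phi^{-1}(t)+r)$. Both $\Phi^{-1}(\tau)$ and $\Phi^{-1}(\epsilon')$ equal $-(1+o(1))z$, so Theorem 3.2 gives the formula for $n_P$.

For the upper bound on $n_{\rm des}$ we use Blichfeldt's argument [21]. Fix $K\ge2$ and put $r:=\Delta\sqrt{(K-1)/(2K)}$. Any $K$ points in a Euclidean ball of radius $r$ have mean squared pairwise distance at most $2Kr^2/(K-1)=\Delta^2$. So no point is within distance $r$ of $K$ members of a $\Delta$-separated family of compact sets. Summing the measures of the neighbourhoods gives
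$$S(\tau,\Delta)\le\frac{K-1}{\Phi(\Phi^{-1}(\tau)+r)} .$$
Apply Theorem 2.2, and let $K\to\infty$ after $L\to\infty$.

For the lower bound we may assume $\gamma<\sqrt2$. Let $0<\sqrt\sigma<1-\gamma/\sqrt2$, and choose $\sqrt\sigma<s<t<t'<1$ with $\sqrt2(t-s)>\gamma$. Since $m/L\to\infty$, a random choice gives $\lceil e^{\sigma L}\rceil$ unit vectors $e_i$ with $\max_{i\ne j}|\langle e_i,e_j\rangle|\to0$. Put
$$A_i:=\{x:\ \langle e_i,x\rangle>tz,\ \ \langle e_j,x\rangle<sz\ \text{ for all }j\ne i\}.$$
For $x\in A_i$ and $y\in A_j$ we have $\langle e_i-e_j,x-y\rangle>2(t-s)z$, and $|e_i-e_j|\to\sqrt2$ uniformly. Hence these sets are eventually $\Delta$-separated.

By a union bound, the Gaussian law centred at $t'ze_i$ gives $A_i$ probability $1-o(1)$. Under that law, the logarithm of its density with respect to $P$ is $t'^2L+o(L)$ in probability. Therefore $P(A_i)>\epsilon'$ eventually, and Theorem 2.2 gives $n_{\rm des}\ge(1-2\delta)e^{\sigma L}$. ∎

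## 7 Appendix

The following consequence of Kellerer's duality theorem [22] appears in [23, Prop. 2.1].

**Lemma 7.1.** *Let $P$ and $Q$ be Borel probability measures on a Polish space $\mathcal X$, and let $R\subset\mathcal X\times\mathcal X$ be Borel. If $\pi(R)=0$ for every coupling $\pi$ of $P$ and $Q$, then $R\subset(Z_1\times\mathcal X)\cup(\mathcal X\times Z_2)$ for some Borel sets with $P(Z_1)=Q(Z_2)=0$.*

**Example 7.2 (No tolerance in probability).** Suppose $\epsilon'=\epsilon$, and let $C$ be a set of probability exactly $\epsilon$. Let $A_1,\dots,A_N$ be $\Delta$-separated compact sets, disjoint from $C$, whose probabilities are merely positive.

In the proof of the lower bound of Theorem 2.2, subtract $2\Delta\mathbf 1_C$ from $M$ and from every $F_i$. We still have $F_0\in\mathcal H$. For $i\ge1$ we have $F_i<a'$ on $C\cup A_i$, so $F_i\in\mathcal K$. Hence at least $(1-2\delta)N$ experiments are needed. For Gaussian inputs, with $C$ a half-space, $N$ can be arbitrarily large, and no finite number of experiments suffices for all models.
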